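# Randomized Smoothing under Fast Subgradient Growth: The Optimal Cost Is Linear in the Local Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing methods search for a point at which the ball average $f_\delta$ of a nonsmooth objective has gradient norm at most $\epsilon$. Their known sample bounds are at least quadratic in the Lipschitz constant $L$. Under a subgradient growth condition, $L$ can be far larger than every other parameter. We show that the optimal dependence on it is linear.

For an initial smoothed gap $\Delta$ and $L\ge\sqrt d\,\Delta/\delta$, we give a method that uses $\tilde O(d^2L\Delta^2\delta^{-2}\epsilon^{-3})$ function values, and a polynomial-time method whose cost grows like $L^{3/2}$. Neither needs level-boundedness. We prove that the first bound is optimal up to logarithms in logarithmic dimension, and that its exponent of $L$ is optimal in every dimension $d\ge3$. For a regular superpolynomial growth function $\gamma$ and fixed $d\ge 3$, the minimax complexity is $\gamma(\Delta/\epsilon)^{1+o(1)}$.

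## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is locally Lipschitz, bounded below by $f^\star$, and accessible only through its values. Spherical smoothing replaces $f$ by $f_\delta(x)=\mathbb E f(x+\delta u)$, with $u$ uniform on the unit ball, and seeks a point with
$$\|\nabla f_\delta(x)\|\le\epsilon. \tag{1.1}$$
Such a point is $(\delta,\epsilon)$-Goldstein stationary for $f$ (Lin et al., 2022).

Xia, Lin and Deng (2025) reach (1.1) without global Lipschitz continuity. They bound the subgradients at $x$ by a growth function $\alpha(x)$, which may be exponential, and assume that $f_\delta$ is level-bounded. Their best bound is $\tilde O(d^{3/2}\delta^{-1}\epsilon^{-3})$. The suppressed factor is at least quadratic in the size $L$ of $\alpha$ on a level set.

That setting separates two scales. The gap $\Delta\ge f_\delta(x_0)-f^\star$ is determined near the starting point, while $L$ is determined wherever the iterates may travel. Hence $L\delta$ can be exponentially larger than $\Delta$, and the suppressed factor then dominates the cost. We therefore ask: *how must the number of function values needed for (1.1) depend on the growth of the subgradients?*

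First, we bound the second moment of the usual gradient estimator by a multiple of $L\Delta/\delta$ in place of $L^2$. With nested variance reduction, this gives a polynomial-time method of complexity $\tilde O(d^{7/4}(L\Delta/\delta)^{3/2}\epsilon^{-3})$.

Second, we give a method of complexity $\tilde O(d^2L\Delta^2\delta^{-2}\epsilon^{-3})$. One batch of samples from a thin spherical shell determines the increments of $f_\delta$ on a whole ball, and the method applies this on a sequence of shrinking balls. Its arithmetic cost is exponential in $d$.

Third, we prove matching lower bounds for arbitrary randomized algorithms with exact function values. In logarithmic dimension the complexity is $\tilde\Theta(L\Delta^2\delta^{-2}\epsilon^{-3})$. In fixed dimension $d\ge4$ and for large $L$, it is $\tilde\Theta(L\Delta\delta^{-1}\epsilon^{-2})$. The growth that matters is the growth within distance about $\Delta/\epsilon$ of the starting point.

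### 1.1 Related works

**Randomized smoothing.** For globally Lipschitz functions, Lin et al. (2022) reach (1.1) at rate $\epsilon^{-4}$. The analysis of Chen et al. (2023) gives $O(d^{3/2}L^2\Delta\delta^{-1}\epsilon^{-3})$ in terms of the smoothed gap. Up to logarithms, both of our bounds equal this one at $L=\sqrt d\,\Delta/\delta$ and improve it for larger $L$. We know of no earlier bound for (1.1) that is subquadratic in $L$ and polynomial in $d$.

Goldstein stationarity is a weaker target. For it, Kornowski and Shamir (2024) obtain $O(dL^2\delta^{-1}\epsilon^{-3})$ at fixed gap, and Davis et al. (2022) obtain linear dependence on $L$ using gradients. Neither guarantees (1.1).

**Local Lipschitz continuity.** Lei et al. (2024) analyze Gaussian smoothing under polynomial subgradient growth. The general growth condition used here is due to Xia, Lin and Deng (2025), which is the closest earlier work.

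**Other related works.** Xia and Yuan (2026) prove zeroth-order lower bounds for Goldstein stationarity. For exact values in high dimension, their bound is $\Omega(d\min\{\Delta/(\delta\epsilon),L^2/\epsilon^2\})$, which stops growing with $L$.

We borrow several techniques:

- The dyadic estimator is a form of nested variance reduction (Fang et al., 2018; Zhou et al., 2020; Arora et al., 2023).
- Accumulating penalties follows Borwein and Preiss (1987) and Allen-Zhu (2018). Confining a stationary point to shrinking regions appears in Bubeck and Mikulincer (2020).
- Bounding gradients by the loss is familiar for smooth nonnegative functions (Srebro et al., 2010).
- Our hard instances use random bumps, as in lower bounds for integration (Novak, 1988). The second also uses a hidden valley and a chain of hidden vectors (Vavasis, 1993; Carmon et al., 2020), with an estimation cost at each stage as in Xia and Yuan (2026).

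### 1.2 Organization

Section 2 fixes the growth model and Section 3 gives the moment bounds. The algorithms are in Section 4 and the lower bounds in Section 5. Section 6 lists open questions. The appendices contain the proofs.

### 1.3 Notation and preliminaries

We assume $d\ge2$. Norms are Euclidean, $\mathbb B_r(x)$ is a closed ball, $\mathbb B=\mathbb B_1(0)$, and $w$ is uniform on the unit sphere. We write $\bar g(x)$ for the average of $g$ over $\mathbb B_1(x)$. The divergence theorem gives
$$\nabla\bar g(x)=d\,\mathbb E[g(x+w)w]. \tag{1.2}$$

We use two standard facts besides the inequalities of Bernstein, Hoeffding and Pinsker.

**(F1)** If $g$ is $1$-Lipschitz and $u$ is uniform on $\mathbb B$, then $\mathbb P(g(u)>\mathbb Eg(u)+t)\le e^{-dt^2/2}$. This is concentration on $\mathbb S^{d+1}$ (Ledoux, 2001), whose uniform measure projects to that of $\mathbb B$.

**(F2)** If $\mathbb E\|X\|^2\le v$, a polynomial-time median-of-means estimator finds $\mathbb EX$ to accuracy $a$ with probability $1-q$ from $O((1+v/a^2)\log(2/q))$ samples (Hsu and Sabato, 2016).

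## 2 Generalized Lipschitz continuity

The $(\alpha,\beta)$ subgradient growth condition requires
$$\sup_{\zeta\in\partial f(x)}\|\zeta\|\le\alpha(x),\qquad |\alpha(x)-\alpha(y)|\le\beta(x,\|x-y\|).$$
Here $\partial f$ is the Clarke subdifferential, $\alpha$ and $\beta$ are continuous, and $\beta$ is nondecreasing in its second argument. The algorithm is given $f^\star$, a bound $\Delta\ge f_\delta(x_0)-f^\star$, an accuracy $\epsilon\le\Delta/\delta$, and the following constant.

**Assumption 1** (with parameter $\eta\in(0,1]$). We have $L\ge\sqrt d\,\Delta/\delta$, and $\alpha\le L$ on $\mathbb B_{2\delta}(x)$ whenever
$$\|x-x_0\|\le(1+\eta)\Delta/\epsilon\quad\text{and}\quad f_\delta(x)\le f^\star+\Delta .$$

This places no restriction on $f$. One can always take the larger of $\sqrt d\,\Delta/\delta$ and $\alpha(x_0)+\beta(x_0,(1+\eta)\Delta/\epsilon+2\delta)$. A bounded level set can only lower the required value.

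**Normalization.** Replacing $f$ by $(f(\delta\,\cdot)-f^\star)/(\delta\epsilon)$ reduces the problem to $\delta=\epsilon=1$ and $f\ge0$. The Lipschitz bound and the gap become
$$K=\frac L\epsilon,\qquad N=\frac{\Delta}{\delta\epsilon},\qquad\text{with } N\ge1,\quad K\ge\sqrt d\,N .$$
We work in these units unless $\delta$ or $\epsilon$ is displayed, and we put $F=\bar f$. The goal is $\|\nabla F(x)\|\le1$. The notation $\tilde O$ hides powers of $\log(2K/(\eta p))$, where $p$ is the failure probability.

## 3 Randomized smoothing

A nonnegative function with a small mean can be large only on a small set. To quantify this, put
$$H=\min\Big\{4K\sqrt{\log(3K)/d},\ \ 3K^{\frac d{d+1}}N^{\frac1{d+1}}\Big\}.$$

**Lemma 1.** Let $g\ge0$ be $K$-Lipschitz on $\mathbb B$ with mean at most $N$. Then:

1. $\max_{\mathbb B} g\le\sqrt d\,H$.
2. $\operatorname{Vol}(\mathbb B)^{-1}\int_{\mathbb B}g^2\le HN$.
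3. $\operatorname{Vol}(\mathbb B)^{-1}\int_{\|y\|=s}g^2\le2(dH+K)N$ for $1/2\le s\le1$.

The central difference estimator
$$\mathbf g(x,w)=\tfrac d2\big(f(x+w)-f(x-w)\big)w$$
has mean $\nabla F(x)$. If $f$ is $K$-Lipschitz on a ball containing $\mathbb B_1(x)\cup\mathbb B_1(x')$, then
$$\|\mathbf g(x,w)-\mathbf g(x',w)\|\le dK\|x-x'\|, \tag{3.1}$$
and the same bound holds for $\nabla F$.

**Proposition 1.** If $f$ is $K$-Lipschitz on $\mathbb B_1(x)$ and $F(x)\le N$, then
$$\mathbb E\|\mathbf g(x,w)\|^2\le\sigma^2:=d(dH+K)N=\tilde O(d^{3/2}KN).$$

The usual bound is $O(dK^2)$. Both statements are proved in Appendix A.

## 4 Algorithms and convergence analysis

### 4.1 The RS-DVR method

The first method uses normalized steps and dyadic variance reduction. Set
$$s=\frac1{4dK},\qquad T=\lfloor8dKN\rfloor,\qquad a=\frac1{8(2+\log_2T)},\qquad q=\frac p{T+1}.$$
Let $\mathrm{Mean}(X;v)$ be the estimator (F2) with these $a$ and $q$, computed from fresh samples.

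> **Algorithm 1 (RS-DVR).** For $t=0,\dots,T$:
>
> 1. If $t=0$, set $m_0=\mathrm{Mean}(\mathbf g(x_0,w);\sigma^2)$. Otherwise let $2^j$ be the largest power of two dividing $t$, put $t'=t-2^j$, and set
> $$m_t=m_{t'}+\mathrm{Mean}\big(\mathbf g(x_t,w)-\mathbf g(x_{t'},w);\,2^j\sigma\big).$$
> 2. If $\|m_t\|\le7/8$, return $x_t$. Otherwise set $x_{t+1}=x_t-s\,m_t/\|m_t\|$.

**Theorem 1.** Under Assumption 1 with $\eta=1$, Algorithm 1 returns a point satisfying (1.1) with probability at least $1-p$. It uses
$$\tilde O\big(d^{7/4}(KN)^{3/2}\big)=\tilde O\big(d^{7/4}(L\Delta/\delta)^{3/2}\epsilon^{-3}\big)$$
function values, and its running time is polynomial in this number.

### 4.2 The RS-Zoom method

Algorithm 1 pays for every short step along its path. The next method pays only once for each fine scale. For $z$ close to $x$, the difference $F(z)-F(x)$ is determined by $f$ near the boundary of $\mathbb B_1(x)$, so one batch from that shell serves all such $z$.

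For a sufficiently large absolute constant $C$, set
$$\Lambda=C\log\frac{2K}{\eta p},\qquad J=\Big\lceil\log_2\frac{2dK}\eta\Big\rceil,\qquad\lambda=\frac\eta{8J},$$
$$r_j=\frac{2^{-j}}{6\sqrt{d\Lambda}},\qquad b_j=3r_j\sqrt{\frac\Lambda d}=\frac{2^{-j}}{2d},\qquad n_j=\Big\lceil\frac{Cd\Lambda^2W_j}{\lambda^2}\Big\rceil,$$
where $W_0=dHN$ and $W_j=(dH+K)N$ for $j\ge1$.

> **Subroutine $\mathrm{LocalMin}(x,j,P)$.** Write $A_z=\{y:|\,\|y-z\|-1|\le b_j\}$ and $\nu=\operatorname{Vol}(A_x)/\operatorname{Vol}(\mathbb B)$.
>
> 1. Evaluate $f$ at $n_j$ independent uniform points of $A_x$. Let $\hat D(z)$ be the sample mean of
> $$X_z(y)=\nu f(y)\,\mathbf 1_{A_z}(y)\big(\mathbf 1_{\mathbb B_1(z)}(y)-\mathbf 1_{\mathbb B_1(x)}(y)\big).$$
> 2. Let $Z\ni x$ be a maximal $\lambda r_j/(100K)$-separated subset of $\mathbb B_{r_j}(x)$, chosen independently of the sample. Return a minimizer of $\hat D+P$ over $Z$.

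**Lemma 2.** Let $0\le j\le J$. Suppose that $f$ is $K$-Lipschitz on $\mathbb B_{3/2}(x)$, that $F(x)\le2N$, and that $P$ is $1$-Lipschitz. With probability at least $1-e^{-\Lambda}$, the output $\hat z$ satisfies
$$(F+P)(\hat z)\le\min_{\mathbb B_{r_j}(x)}(F+P)+\lambda r_j/6 .$$

> **Algorithm 2 (RS-Zoom).** Start with $c_0=x_0$.
>
> 1. Put $P_0=(1-\eta/4)\|\cdot-c_0\|$ and $c_1=\mathrm{LocalMin}(c_0,0,P_0)$. If $\|c_1-c_0\|>r_0/2$, move $c_0$ to $c_1$ and repeat this step. Abort if the total length of the moves exceeds $(1+\eta)N$.
> 2. For $j=1,\dots,J-1$, put $P_j=P_{j-1}+\lambda\|\cdot-c_j\|$ and $c_{j+1}=\mathrm{LocalMin}(c_j,j,P_j)$.
> 3. Return $c_J$.

**Theorem 2.** Under Assumption 1, Algorithm 2 returns a point satisfying (1.1) with probability at least $1-p$. It uses
$$\tilde O\big(\eta^{-2}(dKN+d^{5/2}HN^2)\big) \tag{4.1}$$
function values. In particular, for $\eta=1$ it uses
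$$\tilde O(d^2KN^2)=\tilde O\big(d^2L\Delta^2\delta^{-2}\epsilon^{-3}\big).$$

**Remark 1.** If $K\ge N^{d+2}$, then $HN\le3K$. For fixed $d$ and $\eta=1$, the bound (4.1) then becomes $\tilde O(KN)=\tilde O(L\Delta\delta^{-1}\epsilon^{-2})$.

The proofs are in Appendix B.

## 5 Lower bounds

An algorithm may be randomized and adaptive. It may query and output any points, and it receives exact values. It *solves* a class if it achieves $\|\nabla F\|\le1$ with probability at least $2/3$ on every member.

Let $\mathcal F(K,N)$ be the class of coercive, $K$-Lipschitz functions $f\ge0$ with $F(x_0)\le N$. Coercivity means that the bounds below also hold under level-boundedness.

The first bound applies even when all the steepness lies far from $x_0$.

**Theorem 3.** For each $d\ge3$ there are $c_d,C_d>0$ with the following property. Let $0\le R\le N-C_d$ and $K\ge\sqrt d\,N$. Solving the class of functions in $\mathcal F(K,N)$ that are $N$-Lipschitz on $\mathbb B_{R+1}(x_0)$ requires at least
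$$c_d\min\Big\{K(N-R),\ \frac{K^{2(d-1)/(d+1)}}{\sqrt{\log K}}\Big\}$$
queries.

Thus the exponent of $L$ is exactly one for every $d\ge3$. Taking $R=0$ shows that Remark 1 is tight up to logarithms for $d\ge4$ and $N\ge C_d$. The second bound shows that the extra factor $N$ in Theorem 2 is needed in higher dimension.

**Theorem 4.** There are absolute constants $c,C>0$ with the following property. If $d\ge C\log K$, $N\ge Cd$ and $K\ge dN$, then solving $\mathcal F(K,N)$ requires at least
$$c\,d^{-5}KN^2=c\,d^{-5}L\Delta^2\delta^{-2}\epsilon^{-3}$$
queries.

For $d=\lceil C\log K\rceil$, this matches Theorem 2 jointly in $L$, $\Delta$, $\delta$ and $\epsilon$, up to logarithms.

We can now express the complexity through the growth function itself.

**Corollary 1.** Fix $d\ge3$, $\delta$ and $\Delta$. Let $\gamma$ be continuous and nondecreasing, with $\gamma(0)\ge\sqrt d\,\Delta/\delta$. Let $Q(\epsilon)$ be the minimax query complexity of (1.1) over all $f\ge0$ with $f_\delta(x_0)\le\Delta$ and growth function $\alpha(x)=\gamma(\|x-x_0\|)$. As $\epsilon\to0$:

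1. If $\log\gamma(t)/\log t\to\infty$ and $\log\gamma(t+1)/\log\gamma(t)\to1$, then $Q(\epsilon)=\gamma(\Delta/\epsilon)^{1+o(1)}$.
2. If $d\ge4$ and $\gamma(t)=\gamma(0)(1+t)^k$ with $k\ge d+1$, then $Q(\epsilon)=\tilde\Theta(\epsilon^{-k-2})$.

For example, $\gamma(t)=\gamma(0)\exp(t^k)$ with $k>0$ gives $\log Q(\epsilon)\sim(\Delta/\epsilon)^k$. The proofs are in Appendix C.

## 6 Conclusion and future work

In dimension at least three, the query cost of making $\nabla f_\delta$ small is linear, up to logarithms, in the subgradient bound within distance about $\Delta/\epsilon$ of the start. Level-boundedness is unnecessary. Our lower bounds concern (1.1), and we do not claim them for the weaker Goldstein criterion.

Two questions remain. We have not determined the optimal power of $d$. We also do not know whether linear dependence on $L$ can be achieved in time polynomial in $d$; Theorem 1 gives the exponent $3/2$.

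## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

**Part 1.** Let $y_0$ maximize $g$, and put $\theta=(N/K)^{1/(d+1)}\le1$. The ball $y_0+\theta(\mathbb B-y_0)$ lies in $\mathbb B$. It has relative volume $\theta^d$ and diameter $2\theta$, so $\theta^d(g(y_0)-2\theta K)\le N$. Therefore
$$\max g\le3\theta K=3K^{d/(d+1)}N^{1/(d+1)}\le3K. \tag{A.1}$$
This is at most $\sqrt d\,H$, whichever term defines $H$.

**Part 2.** For the second term in $H$, use $\mathbb Eg^2\le N\max g$ and (A.1). For the first, put $t=2K\sqrt{\log(3K)/d}\ge2N$. By (F1), $\mathbb P(g>N+t)\le(3K)^{-2}$. Hence
$$\mathbb Eg^2\le(N+t)N+1\le(2N+t)N\le2tN .$$

**Part 3.** Apply the divergence theorem to the Lipschitz field $g(y)^2y$:
$$s\int_{\|y\|=s}g^2=\int_{\|y\|\le s}\big(d\,g^2+2g\langle\nabla g,y\rangle\big)\le\operatorname{Vol}(\mathbb B)\,(dHN+2sKN).$$
Divide by $s\ge1/2$. ∎

### A.2 Proof of Proposition 1

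Since $f\ge0$, we have $(f(x+w)-f(x-w))^2\le f(x+w)^2+f(x-w)^2$. Thus
$$\mathbb E\|\mathbf g(x,w)\|^2\le\tfrac{d^2}2\,\mathbb Ef(x+w)^2 .$$
The unit sphere has area $d\operatorname{Vol}(\mathbb B)$, so Lemma 1(3) bounds the last expectation by $2(dH+K)N/d$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Suppose that every estimate before time $t$ has error at most $a$, and that $F(x_i)\le N$ for $i\le t$. These iterates lie within $Ts\le2N$ of $x_0$, so Assumption 1 applies to them.

Summing (3.1) over the steps from $t'$ to $t$ bounds the norm of the sampled difference by $2^j/4$. By Proposition 1, its second moment is therefore at most
$$\min\{(2^j/4)^2,\,4\sigma^2\}\le2^j\sigma .$$
So the estimate at time $t$ has error at most $a$ with conditional probability at least $1-q$. For $t=0$, Proposition 1 gives the same conclusion directly.

The vector $m_t$ is a sum of at most $2+\log_2T$ estimates whose targets telescope to $\nabla F(x_t)$. Hence $\|m_t-\nabla F(x_t)\|\le1/8$. If the method stops, its output is correct. Otherwise,
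$$F(x_{t+1})\le F(x_t)-\tfrac34s+\tfrac12dKs^2\le F(x_t)-\tfrac s2,$$
which continues the induction. Since $(T+1)s/2>N$ and $F\ge0$, the method must stop. The total failure probability is at most $p$.

At most $T/2^j$ times use a given $j$, and each costs $\tilde O(2^j\sigma)$ samples. The total is $\tilde O(\sigma^2+T\sigma)=\tilde O(d^{7/4}(KN)^{3/2})$. ∎

### B.2 Proof of Lemma 2

Drop the index $j$. Put $\tau=\lambda r/100$ and $\mu_z=\max\{1,F(z)/N\}$, and fix $z\in Z$.

**Bias.** Let $y\in\mathbb B_1(x)\setminus\mathbb B_1(z)$. Then $\|y-x\|\le1<\|y-z\|$, so
$$\|y-z\|-\|y-x\|\le\|y-z\|^2-\|y-x\|^2\le2\langle y-x,x-z\rangle+r^2 .$$
By (F1), the inner product is at most $r\sqrt{\Lambda/d}$ outside a fraction $e^{-\Lambda/2}$ of $\mathbb B_1(x)$. In that case the two distances differ by at most $b$, and hence $y\in A_x\cap A_z$. The same argument applies with $x$ and $z$ exchanged.

Since $F(x)\le2N$, we have $f\le5K$ on $\mathbb B_{3/2}(x)$. It follows that
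$$|\mathbb EX_z-(F(z)-F(x))|\le10Ke^{-\Lambda/2}\le\tau .$$
The last inequality holds for large $C$, because $r\ge r_J\ge\eta r_0/(4dK)$.

**Fluctuation.** By Lemma 1(2) for $j=0$, and by Lemma 1(3) for $j\ge1$, every $g$ as in that lemma satisfies
$$\operatorname{Vol}(\mathbb B)^{-1}\int_{1-b\le\|y\|\le1}g^2\le2bW .$$
Lemma 1 applies to $f/2$ on $\mathbb B_1(x)$ and to $f/\mu_z$ on $\mathbb B_1(z)$. On $A_x$, the function $X_z$ vanishes outside the inner shells of width $b$ of these two balls. Also $\nu=(1+b)^d-(1-b)^d\le4db$. Therefore
$$\mathbb EX_z^2\le\nu\cdot2bW(4+\mu_z^2)\le360\Lambda r^2W\mu_z^2,$$
$$|X_z|\le2\mu_z\nu\sqrt d\,H\le24\mu_zr\sqrt\Lambda\,W .$$
Bernstein's inequality gives, with an absolute constant $c$,
$$\mathbb P\big(|\hat D(z)-\mathbb EX_z|>\tau\mu_z\big)\le2e^{-cn\lambda^2/(\Lambda W)}\le2e^{-3d\Lambda}.$$
Moreover $|Z|\le(1+200K/\lambda)^d\le e^{d\Lambda}$. With probability at least $1-e^{-\Lambda}$, we thus have
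$$|\hat D(z)-(F(z)-F(x))|\le2\tau\mu_z\quad\text{for all }z\in Z. \tag{B.1}$$

**Minimization.** Since $\hat D(x)=0$, the output satisfies $\hat D(\hat z)\le P(x)-P(\hat z)\le r$. By (B.1), $F(\hat z)\le2N+r+2\tau\mu_{\hat z}$, which forces $\mu_{\hat z}\le3$.

Let $z^*$ minimize $G=F+P$ on $\mathbb B_r(x)$, and choose $z'\in Z$ within $\tau/K$ of it. Then $F(z')\le2N+r+\tau\le3N$ and $G(z')\le G(z^*)+2\tau$. Applying (B.1) at $\hat z$ and $z'$ gives
$$G(\hat z)\le G(z')+12\tau\le G(z^*)+14\tau\le G(z^*)+\lambda r/6 .\qquad∎$$

### B.3 Proof of Theorem 2

Step 1 makes at most $4N/r_0+1$ calls, and Step 2 makes fewer than $J$. This gives (4.1).

We show below that the hypotheses of Lemma 2 hold at each call, provided all earlier calls succeeded. By the choice of $\Lambda$, all calls then succeed with probability at least $1-p$. We work on this event.

**Step 1.** A move has length greater than $r_0/2$, so
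$$F(c_1)\le F(c_0)-(1-\eta/4)\|c_1-c_0\|+\lambda r_0/6\le F(c_0)-(1-\eta/2)\|c_1-c_0\| .$$
Hence $F(c_0)\le N$ throughout, and the total length of the moves is at most $N/(1-\eta/2)\le(1+\eta)N$. The algorithm does not abort, and $f$ is $K$-Lipschitz on $\mathbb B_2(c_0)$ at every call.

**Step 2.** Put $D_j=\mathbb B_{r_j}(c_j)$ and $G_j=F+P_j$, defining $P_J$ by the same recursion. We claim that for $1\le j\le J$,
$$D_j\subset D_{j-1},\qquad G_{j-1}(c_j)\le\min_{D_{j-1}}G_{j-1}+\lambda r_j/3. \tag{B.2}$$
For $j=1$, this follows from the stopping rule and Lemma 2.

Assume (B.2) up to $j$. Since $G_i(c_i)=G_{i-1}(c_i)$, telescoping gives
$$F(c_j)\le G_{j-1}(c_j)\le F(c_0)+\sum_{i\ge1}\lambda r_i/3\le2N .$$
Also $c_j\in D_0$, and $P_j$ is $(1-\eta/8)$-Lipschitz. So Lemma 2 applies at $c_j$. By (B.2),
$$G_j(z)\ge G_j(c_j)-\lambda r_j/3+\lambda\|z-c_j\|\qquad(z\in D_j). \tag{B.3}$$
For $j<J$, the next center satisfies $G_j(c_{j+1})\le\min_{D_j}G_j+\lambda r_j/6$. Then (B.3) gives $\|c_{j+1}-c_j\|\le r_j/2$, which proves (B.2) for $j+1$.

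**Output.** By (B.3), a minimizer $z^*$ of $G_J$ on $D_J$ lies within $r_J/3$ of $c_J$. It is therefore a local minimizer of $F+P_J$, and so $\|\nabla F(z^*)\|\le1-\eta/8$. By (3.1),
$$\|\nabla F(c_J)\|\le1-\eta/8+dKr_J\le1 .\qquad∎$$

## Appendix C. Proofs for Section 5

### C.1 Interpolation

Split each cube of the lattice $\rho\mathbb Z^d$ into $d!$ simplices according to the order of the local coordinates. Let $\mathcal I\xi=\sum_v\xi_v\varphi_v$ be the piecewise linear interpolant of vertex values $\xi_v$. We use four properties.

- The $\varphi_v$ are nonnegative and sum to one, $\varphi_v$ is supported in $v+[-\rho,\rho]^d$, and affine functions are reproduced exactly.
- One value of $\mathcal I\xi$ can be computed from $d+1$ vertex values.
- On each simplex, $\partial_i\mathcal I\xi$ is a difference quotient of $\xi$ along a cube edge parallel to $e_i$.
- By (1.2), the vectors $q_v(x)=\nabla\bar\varphi_v(x)$ satisfy $\sum_v\|q_v(x)\|\le d$.

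### C.2 Proof of Theorem 3

The construction confines the stationary points to a tiny ball. Their position depends on a small bias in large oscillations placed on the unit sphere.

Constants in this proof depend only on $d$. It suffices to construct $CK$-Lipschitz instances and then replace $K$ by $K/C$. Put
$$\mu=\theta\min\Big\{N-R,\ \frac{K^{(d-3)/(d+1)}}{\sqrt{\log K}}\Big\},\qquad h=\sqrt{K\mu},\qquad r=\frac hK,\qquad A=C_1(\mu+1).$$
We choose $C_1$ large, then $\theta$ small, and then $C_d$ large. Note that $hr=\mu$ and $A/h=C_1(r+1/h)$, and that $r\to0$ and $h\to\infty$ as $K\to\infty$. We may therefore assume
$$r\le\tfrac1{10},\qquad 4\le A\le\tfrac h{20},\qquad4+3A\le N-R,\qquad h^2r^{d-1}\le\frac{\theta^2}{\log K}. \tag{C.1}$$

**The deterministic part.** Let $\psi=\psi_1+\psi_2+\psi_3$, where
$$\psi_1=\|y\|+A\arctan\|y\|,\qquad\psi_2=\min\{A,K(\|y\|^2-1)_+\},\qquad\psi_3=\big(2h-K\,|\|y\|^2-1|\big)_+ .$$
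Let $\pi(v)\propto(1-v^2)^{(d-3)/2}\mathbf 1_{|v|\le1}$ be the density of $w_1$. By (1.2), the smoothing of a function $\phi(\|y\|^2-1)$ has, at radius $t$, the radial derivative
$$d\int\phi(t^2+2tv)\,v\pi(v)\,dv=d\int_0^1\big[\phi(t^2+2tv)-\phi(t^2-2tv)\big]v\pi(v)\,dv. \tag{C.2}$$
For $\psi_1$ and $\psi_2$, the bracket is nonnegative. We bound the three contributions.

- For $\psi_1$ and $t\le3$, the bracket is at least $\frac A{17}\cdot\frac{tv}2$. The contribution is at least $At/68$.
- For $\psi_2$ and $A/K\le t\le1$, the bracket equals $A$ when $v\ge1/2$. The contribution is at least $cA$.
- For $\psi_3$, the profile $\phi$ is even with integral $4\mu$. Put $k(v)=v\pi(v)$. Since $d\ge3$, the function $v(\pi(0)-\pi(v))$ is nondecreasing, so $k(v-t/2)\ge k(v)-\pi(0)t/2$. As $k$ is odd, the contribution is
$$\frac d{2t}\int\phi(u)\,k\Big(\frac u{2t}-\frac t2\Big)du\ge-d\pi(0)\mu .$$

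For $t\ge3$ only $\psi_1$ contributes. On $\mathbb B_1(te_1)$ we have $y_1/\|y\|\ge1-t^{-2}$, so the radial derivative is at least $(1+A/(3t^2))(1-t^{-2})>1$. For large $C_1$ we conclude that
$$\|\nabla\bar\psi(x)\|\ge8d+4\quad(A/K\le\|x\|\le3),\qquad\|\nabla\bar\psi(x)\|>1\quad(\|x\|\ge3). \tag{C.3}$$

**The random part.** Take $\rho=r/(20\sqrt d)$ and a uniform sign $\varsigma$. At vertices with $|\|v\|^2-1|\le r/2$, draw independent $\xi_v\in\{\pm h\}$ with mean $4\varsigma v_1$. Set $\xi_v=0$ elsewhere. Define
$$\zeta=\mathcal I\xi,\qquad f=\psi+\zeta .$$
On a lattice cube meeting $\mathbb B_2(0)$, the quantity $\|y\|^2$ varies by at most $r/4$. So $\zeta$ is supported where $\psi_3\ge h$, and $f\ge0$. The function $f$ is coercive and $CK$-Lipschitz.

Choose the origin so that $\|x_0\|=R+3$. On $\mathbb B_{R+1}(x_0)$ we have $f=\psi_1+A$. By (C.1), $f$ is $N$-Lipschitz there and $F(x_0)\le R+4+3A\le N$.

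**Location of the stationary points.** Condition on $\varsigma$. We have $|\mathbb E\zeta|\le8$ everywhere, and $\mathbb E\zeta(y)=4\varsigma y_1$ when $|\|y\|^2-1|\le r/4$. Since $A/K\le r/20$, formula (1.2) gives
$$\|\mathbb E\nabla\bar\zeta(x)\|\le8d\ \text{ for all }x,\qquad\mathbb E\nabla\bar\zeta(x)=4\varsigma e_1\ \text{ for }\|x\|\le A/K .$$
Also $\nabla\bar\zeta(x)=0$ for $\|x\|\ge3$.

By (1.2), $\|q_v(x)\|\le Cr^{d-1}$, so $\sum_v\|q_v(x)\|^2\le Cr^{d-1}$. Hoeffding's inequality and (C.1) show that, for each fixed $x$,
$$\mathbb P\big(\|\nabla\bar\zeta(x)-\mathbb E\nabla\bar\zeta(x)\|>1\big)\le2dK^{-c/\theta^2}.$$
This deviation is $CK$-Lipschitz in $x$. Take a union bound over a net of $\mathbb B_3(0)$ with $(CK)^d$ points. For small $\theta$, the deviation is at most $2$ everywhere with probability at least $0.99$.

On that event, (C.3) shows that $\|\nabla F(x)\|\le1$ forces $\|x\|\le A/K$. Then $\|\nabla\bar\psi(x)+4\varsigma e_1\|\le3$, and hence
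$$\varsigma=-\operatorname{sign}\partial_1\bar\psi(x).$$

**Counting queries.** A solver therefore identifies $\varsigma$ with probability at least $0.65$. Its $n$ queries reveal at most $(d+1)n$ vertex values. Each has Kullback–Leibler divergence at most $C/h^2$ between the two signs. The chain rule and Pinsker's inequality give $n\ge ch^2=cK\mu$. ∎

### C.3 Proof of Theorem 4

We build a valley that can be followed only by learning $T$ hidden keys in order. We then replace its values by sparse spikes with the same mean. Put
$$\ell=\Big\lfloor\frac{d-1}3\Big\rfloor,\qquad\kappa=1000d,\qquad T=\Big\lfloor\frac N{500\kappa}\Big\rfloor,\qquad h=\frac K{4d},\qquad\rho=\frac1{2\sqrt d}.$$

**The valley.** Write points as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$, and fix three disjoint blocks $z^{(0)},z^{(1)},z^{(2)}$ of $\ell$ coordinates. Draw independent uniform keys $u_1,\dots,u_T\in\{\pm1\}^\ell$. Set $a_0\equiv1$ and
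$$a_k=\ell^{-1}\big\langle u_k,\operatorname{clip}(z^{(k\bmod3)})\big\rangle,$$
where each coordinate is clipped to $[-1,1]$.

Let $\Gamma_1$ and $\Gamma_2$ rise linearly from $0$ to $1$ on $[0.2,0.4]$ and $[0.6,0.8]$ respectively, and be constant on either side. Define
$$U_k=\Gamma_1(\max\{a_{k-1},a_k\})\,(2+a_{k-1}+a_k)\in[0,4].$$
Take two continuous partitions of unity in $t$, linear between the following plateaus:

- $\theta_k=1$ on $[k-0.4,k+0.4]$, for $0\le k\le T$;
- $\omega_k=1$ on $[k-0.8,k-0.2]$, for $1\le k\le T$.

In each family, the first plateau extends to $-\infty$ and the last to $+\infty$. Define
$$s=3T+t-2\min\{t,T\}\sum_k\theta_k\Gamma_2(a_k)-\frac1{20}\sum_k\omega_kU_k+\sum_i(|z_i|-1)_+ .$$

**Claim.** Let $\mathcal Q$ be an axis-parallel cube of side $0.1$ on which $a_T\le0.6$. Then some signed coordinate derivative of $s$ is at most $-1/(20\ell)$ almost everywhere on $\mathcal Q$.

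*Proof.* The $t$-range of $\mathcal Q$ lies in a plateau of some $\omega_k$ or of some $\theta_k$. Put $S=\{k-1,k\}$ in the first case and $S=\{k\}$ in the second. On $\mathcal Q$:

- $\sum_{j\in S}\theta_j=1$;
- every $U_i$ with nonzero weight involves all $a_j$ with $j\in S$;
- at most three consecutive $a_j$ occur in $s$, and they use different blocks.

Note also that $|\partial_t\sum_k\omega_kU_k|\le10$.

If $\Gamma_2(a_j)\equiv0$ on $\mathcal Q$ for all $j\in S$, then $\partial_ts\ge1/2$. If $\Gamma_2(a_j)\equiv1$ on $\mathcal Q$ for all $j\in S$, then $T\notin S$, so $t<T$ and $\partial_ts\le-1/2$.

Otherwise there are $j,j'\in S$ with $a_j>0.6$ somewhere on $\mathcal Q$ and $a_{j'}<0.8$ somewhere on $\mathcal Q$. Then $a_j\ge0.5$ throughout $\mathcal Q$, so all the factors $\Gamma_1$ that occur equal one. Moreover $j'\ge1$, and some coordinate $z_i$ in the block of $j'$ satisfies $u_{j',i}z_i<0.9$ throughout $\mathcal Q$.

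Differentiate in the direction $u_{j',i}e_i$. Where $|z_i|>1$, the derivative is $-1$. Where $|z_i|<1$, the $U$-terms contribute $-1/(20\ell)$, and the $\Gamma_2$-term is nonincreasing. This proves the claim.

**The instance.** Write $s=s_0+s_1$, where
$$s_0=(-t)_++(t-T)_++\sum_i(|z_i|-1)_+ .$$
Then $s_0$ does not depend on the keys, and $T\le s_1\le4T$. Given the keys, draw independent bits $B_v$ for $v\in\rho\mathbb Z^d$, with means
$$p_v=\kappa s_1(v/40)/h\in[\kappa T/h,\,1/2].$$
Let $f$ interpolate the values $\kappa s_0(v/40)+hB_v$, and take $x_0=0$.

The function $f$ is nonnegative and coercive. Its Lipschitz constant is at most $\sqrt d\,(\kappa/40+h/\rho)\le K$. Also $\mathbb EF(0)\le5\kappa T\le N/100$. So $f\in\mathcal F(K,N)$ with probability at least $0.99$.

Say that a point $y$ *hits* key $k$ if $a_k(y/40)>0.2$. Let $M$ be the conditional mean of $F$ given the keys. It is the smoothing of the interpolant of $\kappa s(\cdot/40)$. Every lattice cube meeting $\mathbb B_1(x)$ lies in $x+[-2,2]^d$. The claim and the third property in C.1 therefore give
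$$\|\nabla M(x)\|\ge\frac{\kappa}{800\ell}\ge3\quad\text{unless $x$ hits key $T$}. \tag{C.4}$$

**The last key is rarely hit.** Put $n_0=\lfloor hT/(20\kappa)\rfloor$. An algorithm with $n$ queries can be simulated by reading $n'=(d+1)n$ distinct bits. Suppose that
$$n'+1\le Tn_0/2, \tag{C.5}$$
so that in particular $n'\le K^3$.

List the queried vertices, followed by the output $\hat x$. Let $\tau_k$ be the first index at which a listed point hits some key $j\ge k$, with $\tau_k=\infty$ if there is none. Then $1=\tau_0\le\tau_1\le\cdots$. Let
$$E_k=\{\tau_k<\infty,\ \tau_k\le\tau_{k-1}+n_0\}.$$

Compare with a reference model in which $a_j$ is replaced by $0$ for all $j\ge k$ when the means $p_v$ are defined. In that model the listed points are independent of $u_k,\dots,u_T$. By Hoeffding's inequality and $d\ge C\log K$,
$$\mathbb P_{\rm ref}(E_k)\le(n'+1)Te^{-\ell/50}\le1/20 .$$

At a vertex hitting no key $j\ge k-1$, the two models have the same mean. At a vertex hitting no key $j\ge k$, only $U_k$ differs, and the means differ by at most $\kappa/(20h)$. The bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ then gives divergence at most $\kappa/(10hT)$.

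Condition on the keys and on the algorithm's random seed. Stop just before the answer at time $\min\{\tau_k,\tau_{k-1}+n_0,n'+1\}$. The stopped transcript determines $E_k$, and at most $n_0$ of its answers have different laws in the two models. Its divergence is thus at most $1/200$. Pinsker's inequality gives $\mathbb P(E_k)\le1/10$.

If $\tau_T<\infty$, then (C.5) forces at least $T/2$ of the events $E_k$ to occur. By Markov's inequality, $\hat x$ hits key $T$ with probability at most $1/5$.

**The spikes barely change the gradient at the output.** We have
$$\nabla F(\hat x)-\nabla M(\hat x)=h\sum_v(B_v-p_v)\,q_v(\hat x).$$
The unit ball contains a cube of side $2/\sqrt d=4\rho$, and $\|\nabla\varphi_v\|\le2d$. Hence $\|q_v\|\le2d\,2^{-d}$.

The queried bits contribute at most $2dn'h2^{-d}$ in norm. Given the keys and the transcript, the other terms are independent and centered, with total second moment at most $2d^2h^22^{-d}$. Since $d\ge C\log K$, the whole sum has norm at most $1$ with probability at least $0.99$.

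By (C.4), the algorithm succeeds with probability at most $0.21$. A solver would succeed with probability at least $0.99\cdot2/3$. So (C.5) fails for every solver, and
$$n\ge c\,Tn_0/d\ge c'KN^2/d^5 .\qquad∎$$

### C.4 Proof of Corollary 1

Apply Theorem 3 with $K=\gamma(\delta R)/\epsilon$. In the original units, its instances have subgradients of norm at most $\Delta/\delta\le\gamma(0)$ within distance $\delta R$ of $x_0$, and at most $\gamma(\delta R)$ elsewhere. So they obey the growth bound.

**Part 1.** Taking $R=N-C_d$ gives $Q(\epsilon)\ge cK/\sqrt{\log K}$ with $K=\gamma(\Delta/\epsilon-C_d\delta)/\epsilon$. Theorem 2 with $\eta=1/N$ gives
$$Q(\epsilon)=\tilde O\big(N^4\,\gamma(\Delta/\epsilon+3\delta)/\epsilon\big).$$
Under the two hypotheses on $\gamma$, both bounds are $\gamma(\Delta/\epsilon)^{1+o(1)}$.

**Part 2.** Take $R=N/2$ in Theorem 3 and $\eta=1$ in Theorem 2. In both cases $K\asymp N^{k+1}$. Since $k\ge d+1$, we have $HN=O(K)$, so (4.1) is $\tilde O(KN)$. Since $d\ge4$, we also have $K^{(d-3)/(d+1)}/\sqrt{\log K}\ge N$ for small $\epsilon$, so Theorem 3 gives $\Omega(KN)$. Finally, $KN\asymp\epsilon^{-k-2}$. ∎
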